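# A SHORT CONVERGENCE PROOF, WITH A CORRECTION, FOR A QUASI-EQUILIBRIUM AND ZERO POINT METHOD IN HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eskandani, Lotfikar and Kim state a Δ-convergence theorem for an algorithm that combines a quasi-equilibrium problem with $M$ constraint maps and finitely many monotone operators in an Hadamard space. We give a short proof under their hypotheses, which include that the algorithm is well defined. For $M=1$ we prove the theorem as stated. For every $M\ge2$ we show that the printed statement is false, and the same proof gives two corrected versions. One keeps the hypotheses and projects onto the farthest constraint set. The other keeps the algorithm and adds a hypothesis on the constraint maps after the first. In all three cases, convergence is strong if the bifunction is strongly pseudo-monotone.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 90C33.

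*Keywords:* Hadamard space, quasi-equilibrium problem, extragradient method, resolvent, asymptotic center.

## 1. INTRODUCTION

Let $(X,d)$ be a metric space in which any two points $x,y$ are joined by a unique geodesic segment $[x,y]$. For $s\in[0,1]$, write $sx\oplus(1-s)y$ for the point of this segment at distance $s\,d(x,y)$ from $y$. Convexity of sets and functions refers to these segments.

**Definition 1.1.** The space $X$ is an *Hadamard space* if it is complete and, for all $x,y,z\in X$ and $s\in[0,1]$,
$$d^2(sx\oplus(1-s)y,z)\le s\,d^2(x,z)+(1-s)d^2(y,z)-s(1-s)d^2(x,y).\tag{1.1}$$

From now on $X$ is an Hadamard space and $C\subset X$ is nonempty, closed and convex. For a bounded sequence $\{x_n\}$ and an infinite set $I\subset\mathbb N$, put
$$r_I(y)=\limsup_{n\in I}d(x_n,y).$$

**Definition 1.2.** A point $q$ is the *asymptotic center* of $\{x_n\}_{n\in I}$ if $r_I(q)<r_I(y)$ for all $y\ne q$. A sequence *Δ-converges* to $q$ if all its subsequences have asymptotic center $q$.

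If $\{a_n\}$ is bounded and $d(a_n,b_n)\to0$, the triangle inequality gives
$$d^2(a_n,y)-d^2(b_n,y)\to0\qquad(y\in X).\tag{1.2}$$
In particular, corresponding subsequences of $\{a_n\}$ and $\{b_n\}$ have the same Δ-limits. The next two standard facts are the only results that we use without proof.

**Lemma 1.3.** ([1, 12])

(i) *A bounded sequence in $C$ has a subsequence that Δ-converges to a point of $C$.*

(ii) *If $g:X\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous and $a\in X$, then $g+d^2(a,\cdot)$ has a unique minimizer. In particular, $a$ has a unique nearest point $P_C(a)$ in $C$.*

Given $f:X\times X\to\mathbb R$ and $K:C\to2^C$, the *quasi-equilibrium problem* asks for a point of
$$S(f,K)=\{x\in C:\ x\in K(x),\ f(x,y)\ge0\text{ for all }y\in K(x)\}.$$

The quasi-linearization of Berg and Nikolaev [3] is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
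The dual space $X^*$ of Kakavandi and Amini [8] consists of the symbols $[s\overrightarrow{ab}]$ with $s\in\mathbb R$ and $a,b\in X$. They act by $\langle[s\overrightarrow{ab}],\overrightarrow{xy}\rangle=s\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$, and symbols with the same action are identified. We write $0=[\overrightarrow{aa}]$.

The extragradient method for equilibrium problems (see [16]) was studied in Hadamard spaces by Khatibzadeh and Mohebbi [9]. Khatibzadeh and Ranjbar [10] treated resolvents of monotone operators in these spaces, and Moharami and Eskandani [14] combined the two methods. For quasi-equilibrium problems in Banach spaces, see [5]. Eskandani, Lotfikar and Kim [6] proposed Algorithm 3.1 below, which also involves constraint maps $K_1,\dots,K_M$. Their main result, [6, Theorem 3.5], asserts that it Δ-converges to a common solution.

That assertion cannot be proved as printed, because it is false for every $M\ge2$ (Section 5). Under the hypotheses of [6], including well-definedness of the algorithm, we prove it unchanged for $M=1$. For arbitrary $M$ we prove it after either of two corrections, neither of which alters the case $M=1$. The first uses the classical remotest set control [4, Chapter 5] and needs no new hypothesis. The second assumes that certain solutions lie in every value of $K_2,\dots,K_M$, a familiar kind of condition for quasi-equilibrium problems (compare [17]).

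The proof is shorter for two reasons. First, one descent inequality controls all the points computed in an iteration, so no separate limiting argument is needed for the intermediate resolvents. Second, one application of monotonicity shows that a Δ-cluster point is a zero. The proof in [6] compares resolvents of different orders, deduces asymptotic regularity for a fixed resolvent, and then uses nonexpansiveness and demiclosedness. The streamlined proximal point proof of Leuştean, Nicolae and Sipoş [13], which allows more general step sizes, takes the same route. We need none of these steps, nor the Cauchy–Schwarz inequality.

The individual tools are known. Lemma 2.3(i) is the usual proximal inequality [1, 7], and (2.1) is the joint $(P_2)$ property of [13]. Estimate (3.1) is the standard extragradient computation [6, 9, 16]. Testing a resolvent inequality at a center of the orbit is in the spirit of Kimura and Kohsaka [11]. The last paragraph of the main proof is Opial's argument [15] in metric form (compare [2]).

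## 2. PRELIMINARIES

**Definition 2.1.** An operator $A:X\rightrightarrows X^*$ is *monotone* if $\langle u^*,\overrightarrow{vu}\rangle+\langle v^*,\overrightarrow{uv}\rangle\ge0$ whenever $u^*\in Au$ and $v^*\in Av$. Its *resolvent* of order $\lambda>0$ is
$$J^A_\lambda(a)=\{u\in X:[\tfrac1\lambda\overrightarrow{ua}]\in Au\}.$$

**Definition 2.2.** Let $K:C\to2^C$ have nonempty closed convex values, and put $F(K)=\{x\in C:x\in K(x)\}$. The map $K$ is *quasi-nonexpansive* if $F(K)\neq\emptyset$ and
$$d(P_{K(x)}(x),p)\le d(x,p)\qquad(x\in C,\ p\in F(K)).$$
It is *demiclosed* if $F(K)$ contains the Δ-limit of every Δ-convergent sequence $\{a_n\}\subset C$ with $d(a_n,K(a_n))\to0$.

Proximal steps, projections and resolvents can all be described by the quantity
$$G(a,u,y)=d^2(a,y)-d^2(a,u)-d^2(u,y)=2\langle\overrightarrow{ua},\overrightarrow{yu}\rangle .$$

**Lemma 2.3.** *Let $a,b\in X$ and $\lambda,\mu>0$.*

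(i) *Let $E\subset X$ and $g:E\to\mathbb R$ be convex. If $u$ minimizes $g+\frac1{2\lambda}d^2(a,\cdot)$ on $E$, then*
$$2\lambda\big(g(u)-g(y)\big)\le G(a,u,y)\qquad(y\in E).$$

(ii) *If $A$ is monotone, $u\in J_\lambda^A(a)$ and $v\in J_\mu^A(b)$, then*
$$\tfrac1\lambda G(a,u,v)+\tfrac1\mu G(b,v,u)\ge0.\tag{2.1}$$
*In particular, $J^A_\lambda$ is single-valued where defined, and $G(a,u,p)\ge0$ for $p\in A^{-1}(0)$.*

*Proof.* (i) Put $h=2\lambda g+d^2(a,\cdot)$. For $0<s<1$, (1.1) gives
$$h(u)\le h(sy\oplus(1-s)u)\le s\,h(y)+(1-s)h(u)-s(1-s)d^2(u,y).$$
Hence $h(u)\le h(y)-(1-s)d^2(u,y)$. Let $s\to0$.

(ii) Inequality (2.1) is Definition 2.1 for $u^*=[\frac1\lambda\overrightarrow{ua}]$ and $v^*=[\frac1\mu\overrightarrow{vb}]$. For $b=a$ and $\mu=\lambda$ it gives $d^2(u,v)\le0$. For $b=v=p$ it gives $G(a,u,p)\ge0$. ∎

Let $A_1,\dots,A_N:X\rightrightarrows X^*$ be monotone. The conditions of [6] on $f$ and $K_1,\dots,K_M$ are as follows, for all $x,y,z\in X$.

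- **B1:** $f(x,x)=0$.
- **B2:** $f(x,\cdot)$ is convex and lower semicontinuous.
- **B3:** $\limsup_n f(a_n,y)\le f(x,y)$ whenever $\{a_n\}$ Δ-converges to $x$.
- **B4:** $f(x,y)+f(y,z)\ge f(x,z)-c_1d^2(x,y)-c_2d^2(y,z)$, with fixed $c_1,c_2>0$.
- **B5:** $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **B6:** Each $K_j:C\to2^C$ has nonempty closed convex values and is quasi-nonexpansive and demiclosed.

As in [6], we also assume that
$$S^*=\Big\{p\in\bigcap_{j=1}^MF(K_j)\cap\bigcap_{i=1}^NA_i^{-1}(0):\ f(p,y)\ge0\text{ for all }y\in C\Big\}\ne\emptyset .$$
Since the values of the $K_j$ lie in $C$,
$$S^*\subset\Omega:=\bigcap_{i=1}^NA_i^{-1}(0)\cap S\Big(f,\bigcap_{j=1}^MK_j\Big).$$

## 3. Δ-CONVERGENCE AND STRONG CONVERGENCE

The assumptions just listed hold throughout this section.

**Algorithm 3.1.** ([6]) Take $z_0\in C$ and parameters with
$$0<\alpha\le\lambda_n\le\beta<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad0<\gamma<\beta_n<\sigma<1,$$
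and $\gamma_n^i>0$, $\liminf_n\gamma_n^i>0$ for $1\le i\le N$. For $n=0,1,\dots$, compute:

**Step 1:** $t_n=J^{A_N}_{\gamma_n^N}\circ\cdots\circ J^{A_1}_{\gamma_n^1}(z_n)$.

**Step 2:** $w_n=P_{K_M(t_n)}\circ\cdots\circ P_{K_1(t_n)}(t_n)$.

**Step 3:** $x_n=\beta_nz_n\oplus(1-\beta_n)w_n$.

**Step 4:** $y_n=\operatorname{argmin}_{y\in C}\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\}$.

**Step 5:** $z_{n+1}=\operatorname{argmin}_{y\in C}\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\}$.

**Remark 3.2.** Following [6, Remark 3.2], we take the algorithm to be *well defined*: from every $z_0\in C$, the resolvent values in Step 1 exist and $t_n\in C$. Monotonicity alone does not ensure this. It holds, for example, if the resolvents are defined on all of $X$ and the domain of $A_N$ lies in $C$. The other steps are then possible by Lemma 1.3(ii), and $w_n,x_n,y_n,z_n\in C$.

We treat three cases.

**(a)** $M=1$.

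**(b)** $M$ is arbitrary, and $S^*\subset K_j(x)$ for all $x\in C$ and $2\le j\le M$.

**(c)** $M$ is arbitrary, and Step 2 is replaced by $w_n=P_{K(t_n)}(t_n)$, where $K(x)$ is the set farthest from $x$ among $K_1(x),\dots,K_M(x)$. Ties go to the least index.

It suffices to prove convergence to a point of $S^*$ in case (b), which contains (a). Indeed, in case (c) we have $d(x,K(x))=\max_jd(x,K_j(x))$. So $F(K)=\bigcap_jF(K_j)$, and $K$ is demiclosed. It is also quasi-nonexpansive, because each $K(x)$ is one of the $K_j(x)$. Thus (c) is case (a) for the single map $K$, with the same set $S^*$.

In case (b), list the points computed successively in Steps 1 and 2 as
$$u_n^0=z_n,\quad u_n^1,\ \dots,\quad u_n^N=t_n,\quad u_n^{N+1},\ \dots,\quad u_n^{N+M}=w_n.$$
Put $\varepsilon=\min\{\gamma(1-\sigma),\,1-2\beta c_1,\,1-2\beta c_2\}>0$ and
$$Q_n=d^2(x_n,y_n)+d^2(y_n,z_{n+1}),\qquad R_n=\sum_{\substack{1\le k\le N+M\\k\ne N+1}}d^2(u_n^{k-1},u_n^k).$$

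**Proposition 3.3.** *In case (b), for all $y\in C$ and $p\in S^*$,*
$$d^2(z_{n+1},y)+\varepsilon Q_n\le d^2(x_n,y)+2\lambda_nf(y_n,y),\tag{3.1}$$
$$d^2(z_{n+1},p)+\varepsilon\big(Q_n+R_n+d^2(z_n,w_n)\big)\le d^2(z_n,p).\tag{3.2}$$

*Proof.* Lemma 2.3(i), applied to Steps 4 and 5, gives
$$\begin{aligned}
2\lambda_n\big(f(x_n,y_n)-f(x_n,z_{n+1})\big)&\le d^2(x_n,z_{n+1})-Q_n,\\
2\lambda_n\big(f(y_n,z_{n+1})-f(y_n,y)\big)&\le d^2(x_n,y)-d^2(x_n,z_{n+1})-d^2(z_{n+1},y).
\end{aligned}$$
By B4, the sum of the left sides is at least $-(1-\varepsilon)Q_n-2\lambda_nf(y_n,y)$. This proves (3.1).

For $k\ne N+1$ we have $G(u_n^{k-1},u_n^k,p)\ge0$. This is Lemma 2.3(ii) if $k\le N$, and it follows from (b) and Lemma 2.3(i) with $g=0$ if $k\ge N+2$. For the remaining index, B6 gives $d^2(u_n^{N+1},p)\le d^2(u_n^N,p)$. Adding these inequalities yields $d^2(w_n,p)\le d^2(z_n,p)-R_n$. Hence, by (1.1),
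$$d^2(x_n,p)\le d^2(z_n,p)-(1-\beta_n)R_n-\beta_n(1-\beta_n)d^2(z_n,w_n).$$
Both $1-\beta_n$ and $\beta_n(1-\beta_n)$ are at least $\varepsilon$, and $f(y_n,p)\le0$ by B5. So (3.1) with $y=p$ gives (3.2). ∎

**Theorem 3.4.** *Assume that the $A_i$ are monotone, B1–B6 hold, $S^*\ne\emptyset$, and the algorithm is well defined. In each of the cases (a), (b) and (c), the sequence $\{x_n\}$ Δ-converges to a point of $S^*$, and hence of $\Omega$.*

*Proof.* We may assume (b). By (3.2), $d(z_n,p)$ converges for every $p\in S^*$, the sequence $\{z_n\}$ is bounded, and $Q_n$, $R_n$ and $d(z_n,w_n)$ tend to $0$. The steps counted in $R_n$ connect each $u_n^k$ to $z_n$ or to $w_n$, and $x_n\in[z_n,w_n]$. Therefore
$$\operatorname{diam}\{u_n^0,\dots,u_n^{N+M},x_n,y_n,z_{n+1}\}\to0.\tag{3.3}$$

Let $I\subset\mathbb N$ be infinite. By Lemma 1.3(i), $\{x_n\}$ Δ-converges to some $q\in C$ along an infinite set $L\subset I$. So do all the sequences in (3.3). We check that $q\in S^*$.

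*Constraints.* Since $d(t_n,K_j(t_n))\le d(t_n,u_n^{N+j})\to0$, B6 gives $q\in F(K_j)$ for every $j$.

*Equilibrium.* For $y\in C$, (3.1), (3.3) and (1.2) give
$$2\lambda_nf(y_n,y)\ge d^2(z_{n+1},y)-d^2(x_n,y)\to0.$$
As $\lambda_n\ge\alpha$, B3 gives $f(q,y)\ge0$.

*Zeros.* Suppose inductively that $q$ is a zero of $A_1,\dots,A_{i-1}$. Put $\mu=\gamma_0^i$ and $v=J_\mu^{A_i}(q)$. This point exists, since Step 1 computes it when the algorithm starts at $q$. By (2.1),
$$d^2(q,v)+d^2(u_n^i,v)\le d^2(u_n^i,q)+\frac{\mu}{\gamma_n^i}\,G(u_n^{i-1},u_n^i,v).$$
The last term tends to $0$ by (3.3), (1.2) and $\liminf_n\gamma_n^i>0$. Taking upper limits along $L$, we get
$$d^2(q,v)+r_L(v)^2\le r_L(q)^2.$$
Since $q$ minimizes $r_L$, it follows that $v=q$, that is, $0\in A_iq$.

Thus $q\in S^*$, so $d(z_n,q)$ converges, and by (3.3) so does $d(x_n,q)$. For $L\subset H\subset\mathbb N$ and $y\ne q$ we obtain
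$$r_H(q)=r_L(q)<r_L(y)\le r_H(y).$$
Taking $H=\mathbb N$ shows that $q$ is the asymptotic center of the whole sequence, so $q$ does not depend on $I$. Taking $H=I$ shows that it is the asymptotic center of the arbitrary subsequence $\{x_n\}_{n\in I}$. ∎

The same estimate gives the corresponding form of [6, Theorem 3.7].

**Definition 3.5.** The bifunction $f$ is *strongly pseudo-monotone* if, for some $\kappa>0$ and all $x,y\in X$, $f(x,y)\ge0$ implies $f(y,x)\le-\kappa\,d^2(x,y)$.

**Theorem 3.6.** *Under the assumptions of Theorem 3.4, let $f$ be strongly pseudo-monotone. In each of the cases (a), (b) and (c), $\{x_n\}$ converges strongly to a point of $S^*$.*

*Proof.* Again we may assume (b). Let $q\in S^*$ be the Δ-limit. Since $f(q,y_n)\ge0$, (3.1) gives
$$2\alpha\kappa\,d^2(y_n,q)\le d^2(x_n,q)-d^2(z_{n+1},q)\to0.$$
Hence $x_n\to q$ by (3.3). ∎

## 4. APPLICATION

Let $g:X\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Its subdifferential is empty outside $\operatorname{dom}g$, and on $\operatorname{dom}g$ it is
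$$\partial g(u)=\{u^*\in X^*:\ g(y)-g(u)\ge\langle u^*,\overrightarrow{uy}\rangle\text{ for all }y\in X\}.$$
Adding two such inequalities shows that $\partial g$ is monotone, and its zeros are the minimizers of $g$. Lemma 2.3(i) with $E=\operatorname{dom}g$ says that the minimizer of $g+\frac1{2\lambda}d^2(a,\cdot)$ is $J_\lambda^{\partial g}(a)$. So this resolvent is defined on all of $X$ (see also [8, 10]). Remark 3.2 and Theorem 3.4 now give the following.

**Corollary 4.1.** *Let $g_1,\dots,g_N$ be proper, convex and lower semicontinuous, with $\operatorname{dom}g_N\subset C$, and take $A_i=\partial g_i$. Assume B1–B6 and $S^*\neq\emptyset$. In each of the cases (a), (b) and (c), $\{x_n\}$ Δ-converges to a point of $S(f,\bigcap_jK_j)$ that minimizes every $g_i$.*

## 5. EXAMPLES

Both examples satisfy all the hypotheses of [6, Theorem 3.5] and use the original Step 2. We take $C=X$, $N=1$, $A_1x=\{0\}$, $\beta_n=\frac12$, $\lambda_n=\frac1{10}$, $\gamma_n^1=1$ and $z_0=1$. Then $t_n=z_n$. The spaces are Euclidean, so Δ-convergence is ordinary convergence. We describe the case $M=2$. For larger $M$, put $K_j=K_2$ for $j>2$.

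**Example 5.1.** Let $X=\mathbb R$, $f=0$, $K_1(x)=\{0\}$ and $K_2(x)=\{x\}$. Conditions B1–B6 hold with $c_1=c_2=\frac12$, and $S^*=\Omega=\{0\}$. Step 2 returns $w_n=t_n$, so $x_n=1$ for all $n$. The limit is not in $\Omega$.

The proof in [6] invokes demiclosedness without establishing $d(t_n,K_j(t_n))\to0$, which fails here for $j=1$. Reading Step 2 as a composition of the maps $x\mapsto P_{K_j(x)}(x)$ does not save the statement. With $K_1(x)=K_2(x)=\{-x\}$, that composition is the identity, while again $S^*=\Omega=\{0\}$.

**Example 5.2.** The iterates can even be unbounded when $f$ is strongly pseudo-monotone and $K_1(x)\cap K_2(x)$ is never empty. Let $X=\mathbb C$, with its real inner product $x\cdot y$, and put
$$f(x,y)=x\cdot(y-x),\qquad K_1(x)=[\mathrm ix,(1+2\mathrm i)x],\qquad K_2(x)=[x,(1+2\mathrm i)x].$$
Conditions B1–B3 are clear. The identities
$$f(x,y)+f(y,z)-f(x,z)=(y-x)\cdot(z-y),\qquad f(x,y)+f(y,x)=-|x-y|^2$$
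give B4 with $c_1=c_2=\frac12$, and strong pseudo-monotonicity with $\kappa=1$. Since $P_{K_1(x)}(x)=\mathrm ix$ and $P_{K_2(x)}(x)=x$, condition B6 holds and $S^*=\Omega=\{0\}$.

However, $P_{K_2(x)}(\mathrm ix)=(1+\mathrm i)x$. Therefore
$$w_n=(1+\mathrm i)z_n,\qquad x_n=\big(1+\tfrac{\mathrm i}2\big)z_n,\qquad y_n=\tfrac9{10}x_n,\qquad z_{n+1}=x_n-\tfrac1{10}y_n=\tfrac{91}{100}x_n.$$
It follows that $|x_{n+1}|^2=1.035125\,|x_n|^2$, so $|x_n|\to\infty$. Thus inequality (3.6), Proposition 3.3 and Theorems 3.5 and 3.7 of [6] all fail as printed when $M\ge2$.

## REFERENCES

[1] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[2] M. Bačák, I. Searston and B. Sims, *Alternating projections in CAT(0) spaces*, J. Math. Anal. Appl., **385** (2012), 599–607.

[3] I.D. Berg and I.G. Nikolaev, *Quasilinearization and curvature of Aleksandrov spaces*, Geom. Dedicata, **133** (2008), 195–218.

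[4] Y. Censor and S.A. Zenios, *Parallel Optimization: Theory, Algorithms, and Applications*, Oxford University Press, New York, 1997.

[5] B. Djafari Rouhani and V. Mohebbi, *Extragradient methods for quasi-equilibrium problems in Banach spaces*, J. Aust. Math. Soc., **112** (2022), 90–114.

[6] G.Z. Eskandani, R. Lotfikar and J.K. Kim, *Iterative method for solving quasi-equilibrium problems and zero point problem in Hadamard spaces*, Nonlinear Funct. Anal. Appl., **31**(2) (2026), 637–658.

[7] J. Jost, *Nonpositive Curvature: Geometric and Analytic Aspects*, Birkhäuser, Basel, 1997.

[8] B.A. Kakavandi and M. Amini, *Duality and subdifferential for convex functions on complete CAT(0) metric spaces*, Nonlinear Anal., **73** (2010), 3450–3455.

[9] H. Khatibzadeh and V. Mohebbi, *Approximating solutions of equilibrium problems in Hadamard spaces*, Miskolc Math. Notes, **20**(1) (2019), 281–297.

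[10] H. Khatibzadeh and S. Ranjbar, *Monotone operators and the proximal point algorithm in complete CAT(0) metric spaces*, J. Aust. Math. Soc., **103** (2017), 70–90.

[11] Y. Kimura and F. Kohsaka, *Two modified proximal point algorithms for convex functions in Hadamard spaces*, Linear Nonlinear Anal., **2** (2016), 69–86.

[12] W.A. Kirk and B. Panyanak, *A concept of convergence in geodesic spaces*, Nonlinear Anal., **68** (2008), 3689–3696.

[13] L. Leuştean, A. Nicolae and A. Sipoş, *An abstract proximal point algorithm*, J. Global Optim., **72** (2018), 553–577; arXiv:1711.09455.

[14] R. Moharami and G.Z. Eskandani, *An extragradient algorithm for solving equilibrium problem and zero point problem in Hadamard spaces*, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. RACSAM, **114** (2020), Article 152.

[15] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

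[16] T.D. Quoc, L.D. Muu and V.H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization, **57** (2008), 749–776.

[17] N.T.T. Van, J.J. Strodiot, V.H. Nguyen and P.T. Vuong, *An extragradient-type method for solving nonmonotone quasi-equilibrium problems*, Optimization, **67**(5) (2018), 651–664.
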